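# One Sample at a Time: A Short Proof that Batch Ramp Matches Learning Rate Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Meterez et al. (2026) showed that, for SGD on noisy linear regression, learning rate decay can be traded for batch size growth at a constant-factor cost in risk. Their proof aligns two processes with different numbers of steps by unrolling each of them over steps, blocks and phases.

We give a shorter proof that counts samples instead of steps. Each process is replaced by a scalar recursion that advances once per sample. The recursions are then compared using Bernoulli's inequality and $e^{-1.01x}\le 1-x\le e^{-x}$. One lemma and this comparison replace the whole original argument. Two further lemmas cover parts of the statement that the original argument leaves untreated: the first phase, and the stability of the process with a rescaled learning rate.

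## 1 Introduction

Increasing the batch size during training can take the place of decreasing the learning rate, and it saves serial steps (Smith et al., 2018). The Seesaw scheduler of Meterez et al. (2026) rests on a finite-sample form of this observation, their Theorem 1. That theorem compares two geometric schedules with the same ratio of learning rate to batch size, and it holds for every covariance spectrum.

The obstacle in proving it is that the two processes update at different times. The original proof groups steps into blocks with equal amounts of data and estimates a matrix geometric series in each block. It then unrolls over blocks and phases, and matches the resulting bias and variance terms. This calculation is carried out four times. Both processes, however, read the same number of samples, which suggests a question: *can they be compared directly, one sample at a time?*

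### 1.1 Theoretical Contributions

We show that they can, and obtain the theorem with explicit constants.

**Theorem (Informal version of Theorem 1).** *Suppose two SGD processes use, in each phase, the same amount of data and the same ratio of learning rate to batch size. Up to constant factors, the excess risk of the process with larger batches is at most that of the other process. It is also at least that of the other process run with 1% larger learning rates.*

The comparison needs no unrolling, no matrix inverses and no bias-variance decomposition.

The original proof starts all processes from a common state at the beginning of phase 1. It also applies the bounded risk assumption to the rescaled process. Under these two conventions, our proof consists of Lemma 1 and inequality (4). The theorem as stated grants neither convention, so we remove them with Lemmas 2 and 3.

## 2 Related Work

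**Equivalence of schedules.** The linear scaling rule was studied empirically by Goyal et al. (2017) and applied to schedules by Smith et al. (2018). The theorem proved here, including the device of rescaling the learning rate by $1.01$, is due to Meterez et al. (2026). Theirs is the only earlier proof we know. Our inequality (4) is a per-sample counterpart of their Lemma 3, and we prove it directly.

**Second moments of SGD.** We start from the standard second-moment recursion in the eigenbasis of the data (Bordelon and Pehlevan, 2022; Meterez et al., 2025). As in the original proof, the bounded risk assumption is used to compare gradient noise with label noise. Lemma 2 is a variant of the usual uniform bound on the iterate covariance (Jain et al., 2018; Zou et al., 2021).

**Changes of time.** Li et al. (2025) and J. Wang et al. (2026) study schedules through a stochastic differential equation whose time variable is the accumulated learning rate. In that model the schedule enters only through the ratio of learning rate to batch size. Counting samples plays a similar role here, but it retains the exact contraction of discrete SGD. Chen et al. (2026) obtain discrete-time rates for varying batch sizes under power-law spectra.

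**Volterra equations.** Lemma 3 uses the Volterra equation for the risk (Paquette et al., 2024), in the form with label noise given by Y. Wang et al. (2026). Bounding all convolution powers of a kernel by a single kernel is the idea of Kesten's lemma (Athreya and Ney, 1972). Bounds of this kind are used for SGD by Paquette et al. (2024), Li et al. (2025) and Zhao et al. (2026). We prove the version we need from the gap between the two learning rates.

## 3 Counting Samples: The Idea

Consider a direction with curvature $\lambda$ and a step with learning rate $\eta$ and batch size $B$. The step multiplies the squared error by $(1-\eta\lambda)^2$ and adds noise proportional to $\eta^2/B$. Divide both effects equally among the $B$ samples. Each sample then contributes

$$
\text{contraction }\ p=(1-\eta\lambda)^{2/B},\qquad \text{noise proportional to }\ (\eta/B)^2 .
$$

Noise added in the middle of a batch is now contracted slightly too early. This costs at most 3%, because a whole step contracts by less than that. The cost is paid once for each noise term, so it does not accumulate over time.

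Two schedules with the same ratio $\eta/B$ thus give recursions of equal length with identical noise terms. It remains only to compare their values of $p$.

## 4 Theoretical Analysis

**Setup and notation.** The data and the population risk are

$$
\mathbf x\sim\mathcal N(0,\mathbf H),\qquad y\mid\mathbf x\sim\mathcal N(\langle\mathbf w^\star,\mathbf x\rangle,\sigma^2),\qquad \mathcal R(\mathbf w)=\tfrac12\mathbb E(\langle\mathbf w,\mathbf x\rangle-y)^2 ,
$$

with $\mathbf x\in\mathbb R^d$. An SGD step with parameters $(\eta,B)$ draws $B$ fresh independent samples and sets

$$
\mathbf w_{t+1}=\mathbf w_t-\frac{\eta}{B}\sum_{j=1}^B(\langle\mathbf w_t,\mathbf x_j\rangle-y_j)\,\mathbf x_j .
$$

We write $\mathcal R_t=\mathbb E\,\mathcal R(\mathbf w_t)$ for the risk and $\mathcal E_t=\mathcal R_t-\sigma^2/2$ for the excess risk. All processes start at the same $\mathbf w_0$ and run in phases $k=0,1,\dots$. In the phases considered, batch sizes and step counts are positive integers. Phase 0 ends at time $t_0$, when the schedule first changes.

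### 4.1 Main Results

We use the same assumption as Meterez et al. (2026). It imposes no bound during phase 0.

**Assumption 1 (Bounded risk).** For some $c>1$, we have $\mathcal R_t\le c\sigma^2$ whenever $t>t_0$.

**Theorem 1 (SGD equivalence).** *Let $0<\eta\le0.01/\operatorname{Tr}(\mathbf H)$, and let $\alpha_1,\alpha_2,\beta_1,\beta_2\ge1$ satisfy $\alpha_1\beta_1=\alpha_2\beta_2$. Consider three SGD processes with schedules*

$$
(\eta_k,B_k)=(\eta\alpha_1^{-k},B\beta_1^k),\qquad(\eta_k',B_k')=(\eta\alpha_2^{-k},B\beta_2^k),\qquad(1.01\,\eta_k',B_k'),
$$

*all of which use $P_k$ samples in phase $k$. Suppose the first process satisfies Assumption 1. At the end of any phase, the respective population risks $\mathcal R,\mathcal R',\widetilde{\mathcal R}$ satisfy*

$$
\widetilde{\mathcal R}\le275c\,\mathcal R,\qquad\mathcal R\le2c\,\mathcal R', \tag{1}
$$

*and the excess risks satisfy*

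$$
\widetilde{\mathcal E}\le275c\,\mathcal E,\qquad\text{and, if }\alpha_1\le\alpha_2,\qquad\mathcal E\le6c\,\mathcal E'. \tag{2}
$$

The proof is in Appendix A. Statement (1) is Theorem 1 of Meterez et al. (2026) as written. Statement (2) is the excess risk comparison that their proof addresses, where they also take $\alpha_1\le\alpha_2$. We allow $\alpha_j=1$ and $\beta_j=1$, so a pure batch ramp and a pure learning rate decay are both covered.

### 4.2 Are the Ordering and the Rescaling Needed?

For the excess risk, both are needed. Take $d=1$, $\mathbf H=\sigma=B=1$, $\eta=0.01$ and $\mathbf w_0=\mathbf w^\star$. For integers $M,T\ge2$, set

$$
(\alpha_1,\beta_1)=(4,M),\qquad(\alpha_2,\beta_2)=(2,2M),\qquad P_0=1,\qquad P_1=2MT .
$$

By Lemma 2 below, Assumption 1 holds with $c=2$ for both unscaled processes. They share the same positive excess risk after phase 0. As $M\to\infty$, the noise term in recursion (3) vanishes during phase 1. At the end of that phase,

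$$
\frac{\mathcal E}{\mathcal E'}\longrightarrow\left(\frac{(1-1/400)^2}{1-1/200}\right)^{2T},
$$

which is unbounded in $T$. Hence the condition $\alpha_1\le\alpha_2$ cannot be dropped from (2). Exchanging the two schedules shows that the first inequality in (2) fails if $1.01$ is replaced by $1$.

## 5 Discussion and Conclusions

Once time is measured in samples, the equivalence of batch ramp and learning rate decay reduces to the monotonicity of a scalar recursion. The geometric form of the schedules plays no role. The proof applies to any two schedules with a common first phase, learning rates at most $0.01/\operatorname{Tr}(\mathbf H)$, and $\eta_k/B_k=\eta_k'/B_k'$. In that setting the condition $\alpha_1\le\alpha_2$ becomes $\eta_k\ge\eta_k'$ for all $k$.

## Appendix A: Proofs for Section 4

### A.1 Preliminaries

Let $(\lambda_i,\mathbf v_i)$ be orthonormal eigenpairs of $\mathbf H$. Null directions do not affect the risk, so we assume $\lambda_1\ge\dots\ge\lambda_d>0$. The excess risk in direction $i$ is

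$$
e_{t,i}=\tfrac12\lambda_i\,\mathbb E\langle\mathbf w_t-\mathbf w^\star,\mathbf v_i\rangle^2,\qquad\text{so that}\qquad\mathcal E_t=\sum_ie_{t,i}.
$$

Given $\mathbf w_t$, coordinate $i$ of a one-sample gradient is $XY$, where $X=\langle\mathbf x,\mathbf v_i\rangle$ and $Y=\langle\mathbf w_t,\mathbf x\rangle-y$ are centered and jointly Gaussian. Its mean is $\lambda_i\delta$, where $\delta=\langle\mathbf w_t-\mathbf w^\star,\mathbf v_i\rangle$. By the Gaussian fourth-moment formula, its variance is

$$
\mathbb EX^2\,\mathbb EY^2+(\mathbb EXY)^2=2\lambda_i\mathcal R(\mathbf w_t)+\lambda_i^2\delta^2 .
$$

A step in phase $k$ therefore gives

$$
e_{t+1,i}=(1-\eta_k\lambda_i)^2e_{t,i}+\frac{\eta_k^2\lambda_i^2}{B_k}\,(\mathcal R_t+e_{t,i}). \tag{3}
$$

Lemmas 1 and 2 concern any schedule with learning rates at most $\bar\eta:=0.0101/\operatorname{Tr}(\mathbf H)$, which includes all three in the theorem. For such a schedule, $(1-\eta_k\lambda_i)^2\ge0.97$.

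**Lemma 1 (One sample at a time).** *Fix a direction and omit its index. Number the samples used after time $t_0$ as $n=1,2,\dots$. Set $u_0=e_{t_0}$ and, if sample $n$ belongs to phase $k$, set*

$$
u_n=p_k\,u_{n-1}+\gamma_k^2\lambda^2\,\frac{\sigma^2}{2},\qquad p_k=(1-\eta_k\lambda)^{2/B_k},\qquad\gamma_k=\frac{\eta_k}{B_k}.
$$

*If $n$ samples are used between times $t_0$ and $t$, then $u_n\le e_t$. If moreover $\mathcal R_s\le b\sigma^2$ for all $s\ge t_0$, where $b\ge1$, then $e_t\le5b\,u_n$.*

*Proof.* Across one batch, $u$ changes by

$$
u\ \mapsto\ (1-\eta_k\lambda)^2u+\frac{\eta_k^2\lambda^2}{B_k}\cdot\frac{\theta\sigma^2}{2},\qquad\theta=\frac1{B_k}\sum_{j=0}^{B_k-1}p_k^{\,j}\in[0.97,1].
$$

This is (3) with $\theta\sigma^2/2$ in place of $\mathcal R_t+e_t$. We always have $\theta\sigma^2/2\le\mathcal R_t+e_t$. Under the risk bound we also have $\mathcal R_t+e_t\le2b\sigma^2\le5b\cdot\theta\sigma^2/2$. Both claims follow by induction on $t$. ∎

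The next two lemmas are needed in the proof only to remove the conventions described in Section 1.1.

**Lemma 2 (Stability).** *For all $t\ge s$, we have $\mathcal R_t\le2\mathcal R_s$.*

*Proof.* We show by induction on $t\ge s$ that $e_{t,i}\le e_{s,i}+4\bar\eta\lambda_i\mathcal R_s$ for every $i$. This is clear for $t=s$. If it holds at time $t$, summing over $i$ gives $\mathcal R_t\le2\mathcal R_s$. With $h=\eta_k\lambda_i$, recursion (3) then gives

$$
e_{t+1,i}\le(1-h)\,e_{t,i}+h\cdot4\bar\eta\lambda_i\mathcal R_s .
$$

The right side is a convex combination of two numbers that satisfy the claimed bound. ∎

**Lemma 3 (First phase).** *Let $\eta\le0.01/\operatorname{Tr}(\mathbf H)$. Run SGD from $\mathbf w_0$ with the constant parameters $(\eta,B)$ and $(1.01\eta,B)$, and mark the second process with tildes. Then $\tilde e_{t,i}\le5e_{t,i}$ for all $t$ and $i$.*

*Proof.* Put $h_i=\eta\lambda_i$ and $q_i=(1-h_i)^2+h_i^2/B$. Since $\sum_ih_i\le0.01$, we have $0<q_1\le\dots\le q_d$ and

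$$
q_i-\tilde q_i=0.02h_i-0.0201(1+1/B)h_i^2\ge0.0195h_i .
$$

Recursion (3) reads $e_{t+1,i}=q_ie_{t,i}+(h_i^2/B)\mathcal R_t$. For the formal power series $E_i=\sum_te_{t,i}z^t$ and $R=\sum_t\mathcal R_tz^t$, this says

$$
E_i=g_i+f_iR,\qquad g_i=\frac{e_{0,i}}{1-q_iz},\qquad f_i=\frac{h_i^2}{B}\,\frac{z}{1-q_iz}.
$$

Summing over $i$ gives $R=G/(1-F)$, where $F=\sum_if_i$ and $G=\frac{\sigma^2}{2(1-z)}+\sum_ig_i$. All these series have nonnegative coefficients. Writing $\preceq$ for coefficientwise comparison, we have $\tilde g_i\preceq g_i$, $\widetilde G\preceq G$ and $\tilde f_i\preceq1.03f_i$.

To bound $1/(1-\widetilde F)$, add one direction at a time. Let $U_j=(1-\tilde f_1-\dots-\tilde f_j)^{-1}$, with $U_0=1$. For $i\le j$ we have $\tilde q_i<q_j$, so $\tilde f_i$ converges at $z=1/q_j$, and

$$
\tilde f_i(1/q_j)=\frac{1.01^2h_i^2}{B(q_j-\tilde q_i)}\le53h_i .
$$

These values sum to at most $0.53$, so $U_j$ and $U_{j-1}$ are at most $1/0.47$ at $z=1/q_j$.

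Any series $V$ with nonnegative coefficients $V_s$ satisfies $f_jV\preceq V(1/q_j)f_j$, because $\sum_{s\le t}V_sq_j^{t-s}\le q_j^t\,V(1/q_j)$. Hence

$$
U_j-U_{j-1}=\tilde f_j\,U_jU_{j-1}\preceq\frac{1.03}{0.47^2}\,f_j\preceq4.7f_j .
$$

Summing over $j$ yields $U_d\preceq1+4.7F\preceq4.7/(1-F)$. Thus $\widetilde R=\widetilde G\,U_d\preceq4.7R$, and $\widetilde E_i\preceq g_i+1.03\cdot4.7f_iR\preceq5E_i$. ∎

### A.2 Proof of the Main Statement

*Proof of Theorem 1.* In phase 0 the first two processes have the same law, and Lemma 3 handles the third. So consider the end of a later phase. By (3), $\mathcal R_{t_0+1}\ge0.97\mathcal R_{t_0}$. The first process therefore satisfies $\mathcal R_t\le1.1c\sigma^2$ for all $t\ge t_0$.

Fix a direction, and let $u,u',\tilde u$ be the sequences of Lemma 1 for the three processes. They change phase at the same sample indices. Since $\alpha_1\beta_1=\alpha_2\beta_2$, we have $\gamma_k'=\gamma_k$ and $\tilde\gamma_k=1.01\gamma_k$. The contraction factors satisfy

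$$
\tilde p_k\le\exp(-2.02\gamma_k\lambda)\le p_k,\qquad\text{and, if }\alpha_1\le\alpha_2,\qquad p_k\le p_k'. \tag{4}
$$

The first chain follows from $1-x\le\exp(-x)$ and from $\exp(-1.01x)\le1-x$ on $[0,0.01]$. For the last inequality, let $r=\eta_k/\eta_k'=B_k/B_k'\ge1$ and raise Bernoulli's inequality $1-r\eta_k'\lambda\le(1-\eta_k'\lambda)^r$ to the power $2/B_k$.

Below, $e,e',\tilde e$ and the sample index $n$ are taken at the end of the phase under consideration.

**Upper bound.** Let $\alpha_1\le\alpha_2$. The sequences $u$ and $u'$ have the same initial value and the same noise terms, so (4) gives $u_n\le u_n'$. By Lemma 1,

$$
e\le6c\,u_n\le6c\,u_n'\le6c\,e' .
$$

**Lower bound.** Lemma 3 gives $\tilde u_0\le5u_0$. The noise terms of $\tilde u$ are $1.01^2$ times those of $u$, so (4) gives $\tilde u_n\le5u_n$. By Lemmas 2 and 3, for all $t\ge t_0$,

$$
\widetilde{\mathcal R}_t\le2\widetilde{\mathcal R}_{t_0}\le10\mathcal R_{t_0}\le11c\sigma^2 .
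$$

Lemma 1 with $b=11c$ now gives

$$
\tilde e\le55c\,\tilde u_n\le275c\,u_n\le275c\,e .
$$

Summing the two bounds over directions proves (2). Adding $\sigma^2/2$ to the first inequality of (2) gives the first inequality of (1). Finally, $\mathcal R\le c\sigma^2\le2c\,\mathcal R'$ for either order of $\alpha_1$ and $\alpha_2$, which is the second inequality of (1). ∎
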